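# Bounded Model Checking of Finitary Higher-Order Programs against Unbounded Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reachability of failure for open higher-order programs with recursion, global references and finite data. A client of such a program may keep every closure it receives and call it at any later time, and existing bounded techniques limit the number of these calls. We prove that, if the program's references have ground type, a bound on call depth alone makes reachability decidable, at all types. With general references it suffices to bound also the number of higher-order assignments. The depth bound can be weakened to a bound on how often the client interrupts any one call, which leaves recursion and the nesting of re-entrant calls unrestricted. These problems are Tower-complete, and we determine exactly which combinations of the four bounds give decidability. Decidability extends to concurrent clients when interruptions and higher-order assignments are bounded, and to clients with multi-shot continuations when only the latter are.

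## 1 Introduction

Bounded Model Checking [5] looks for errors among the executions of a program that respect a given bound. Lin and Tzevelekos [16] brought the technique to HORef, a call-by-value λ-calculus with global references of all types, taking the depth of nested calls as the bound. Their procedure allows free variables of ground type only, and leaves those of function type to future work. Yet these are what make a term a library. Through them it calls an unknown client and hands over closures, which the client may store and call whenever it likes.

For such a term, a bound on depth no longer bounds the length of executions. In later work [17] the same authors therefore add a second bound, the *insistence*, on the number of consecutive calls made by the client. The search becomes finite, but it misses errors that need a long sequence of shallow calls. Higher-order model checking [22, 10] does not apply directly either, even if data are finite and the term stores no functions. The client does store functions, and the closures it has collected form an unbounded state.

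Here we show that, for finite data, the client's calls need not be counted. Besides depth $k$ and insistence $l$, we consider the *width* $w$, which counts how often any one call is interrupted by re-entrant calls, and the number $n$ of higher-order assignments made by the program. Our contributions, for finite data and at all types, are as follows.

- Reachability is decidable and Tower-complete when $k$ and $n$ are bounded, and when $w$ and $n$ are bounded. If all references of the program are ground, either $k$ or $w$ suffices alone.
- A set of these four bounds gives decidability exactly when it contains $\{k,l\}$, $\{k,n\}$ or $\{w,n\}$.
- Reachability is decidable for concurrent clients when $w$ and $n$ are bounded, and for clients with multi-shot continuations when $n$ is bounded.

To see the approach at work, take the following term. The reference `r` is initially 0, `out` is a free variable, and `iter` is a Church numeral computed by the program, say of value $m$.

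```
1  let guard = λg. λ_. if !r then (r := 0; out g) else () in
2  out (iter guard (λ_. fail));
3  λ_. r := 1
```

Line 2 hands over a failing function wrapped in $m$ guards. Removing a guard resets `r`, and the function returned in line 3 sets it again. The client needs $2m+1$ calls to reach `fail`, none of them nested.

Seen from outside, these calls have only three *shapes*: they take `r` from 0 to 1, take it from 1 to 0, or fail. Once a shape has occurred, the client can produce it again by repeating the same call. We therefore need to account only for the first call of each shape, and for the chain of calls that disclosed its closure. These form a tree with few leaves. Here it has a short branch for line 3 and a long branch for the guards.

If the branches of such a tree fit into a legal order of calls, then so do shorter ones. This makes fitting a regular property of trees. It remains to ask whether the program can generate a tree in a regular set, and that question no longer involves the client's store.

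Section 2 defines the problem and states the main theorems. Section 3 carries out the translation just described, and Section 4 proves it sound and complete, dealing also with the program's own higher-order store. Section 5 treats other clients, and Section 6 gives the lower bounds.

## 2 The Language: Open Finitary HORef

Types and terms are given by

$$\theta ::= \mathtt{unit}\mid \mathtt{int}\mid \theta\times\theta\mid\theta\to\theta$$

$$\begin{aligned}M ::={}& x\mid ()\mid i\mid \mathtt{fail}\mid M\oplus M\mid\langle M,M\rangle\mid \pi_1M\mid\pi_2M\mid {!r}\mid r:=M\mid M\,M\\ &\mid \mathtt{if}\ M\ \mathtt{then}\ M\ \mathtt{else}\ M\mid \mathtt{let}\ x=M\ \mathtt{in}\ M\mid \mathtt{rec}\,f(x).M\mid \ast_\theta\end{aligned}$$

with the usual simple typing. Throughout, `int` is a finite set containing 0 and 1, given with the program together with tables for the operators $\oplus$. A type is *ground* if it has no arrow. We write $\lambda x.M$ when $f$ is unused. As in [16], references are global and cannot be created dynamically.

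For each function type $\theta$, the constant $\ast_\theta$ stands for an unknown function of the client. A *program* $P=(M_0,S_0)$ is a closed term together with an initial store. We turn an open term into a program by replacing its free function variables with $\ast$, and obtaining its other free variables from calls to $\ast$.

We give each abstraction $\mathtt{rec}\,f(x).M_\ell$ in the text of $P$ a label $\ell$. We write it as $\ell(\vec y)$, where $\vec y$ lists its free variables, and let substitution act on this list. Closed values are then

$$V ::= ()\mid i\mid\langle V,V\rangle\mid \ast_\theta\mid \ell(V_1,\dots,V_p),$$

and those of the last form are *closures*. We only use types that occur in the typing of $P$, and their components. Values are therefore trees over a finite signature.

Reduction $(M,S)\to(M',S')$ is standard left-to-right call-by-value, with evaluation contexts $E$. In particular, $\ell(\vec V)\,U$ reduces to $M_\ell\{\vec V/\vec y,\,U/x,\,\ell(\vec V)/f\}$.

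*Open semantics.* A closed term is *terminal* if it has the form $V$, $E[\ast\,V]$ or $E[\mathtt{fail}]$. Its *kind* is then $\mathsf{ret}$, $\mathsf{cb}$ or $\mathsf{fail}$ respectively. In the first two cases it *discloses* the closures that can be reached from $V$ by zero or more projections.

A *turn* is a reduction sequence ending in a terminal term, whose kind and disclosures it inherits. A turn of kind $\mathsf{cb}$ is a *callback*. An *input* $u$ is a closed value containing no closure. Each type has finitely many inputs.

**Definition.** A *play* is a nonempty finite sequence of turns, the first of which starts from $(M_0,S_0)$. Each later turn starts in the store left by its predecessor, and is one of the following:

- a *call*, starting from $F\,u$, where $F$ was disclosed by an earlier turn and $u$ is an input;
- an *answer*, starting from $E[u]$, where the most recent unanswered callback ended in $E[\ast\,V]$ and $u$ is an input.

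Only the last turn may have kind $\mathsf{fail}$, in which case the play is *failing*.

Plays are the traces of [14, 17] in which the client supplies only fresh function names. We have erased these names, since terms cannot compare them. By [17, Theorem 9], a library has a failing trace exactly when some assertion-free client with its own store makes it fail. We take plays as our definition of open behaviour.

*Four bounds.* An *activation* consists of the first turn or a call, followed by the answer to it if there is one, the answer to that, and so on. We measure a play as follows.

- Its *depth* $k$ is the largest number of closure applications in progress at once, including tail calls and applications suspended by callbacks.
- Its *insistence* $l$ is the largest number of calls made directly inside one callback, or at top level.
- Its *width* $w$ is the largest number, over all activations, of callbacks that are answered, but not by the very next turn.
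- The number $n$ counts its *higher-order assignments*, that is, assignments to references of non-ground type.

For $X\subseteq\{k,l,w,n\}$, the problem $\mathrm{Reach}(X)$ takes a program and a bound on each measure in $X$. It asks whether some failing play respects these bounds. Tower is the class of problems solvable in time bounded by a tower of exponentials of elementary height. Hardness is under elementary reductions.

**Theorem 1.** *For finitary HORef, $\mathrm{Reach}(\{w,n\})$ and $\mathrm{Reach}(\{k,n\})$ are decidable and Tower-complete.*

**Theorem 2.** *For finitary HORef, $\mathrm{Reach}(X)$ is decidable if and only if $X$ contains $\{k,l\}$, $\{k,n\}$ or $\{w,n\}$.*

## 3 A Translation from Plays to Goals

Fix $P$, $w$ and $n$. We translate the search for a failing play into the search for a derivation, in a system that keeps no record of what the client has stored.

*Guessing the higher-order store.* Fix a sequence $r_1,\dots,r_n$ of non-ground references, taking $n=0$ if there are none. We consider plays whose higher-order assignments follow a prefix of this sequence. There are finitely many sequences to try.

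A *state* $q$ consists of values for the ground references and a *clock* $c(q)\in\{0,\dots,n\}$. The set $Q$ of states is finite. The initial state agrees with $S_0$ and has clock 0.

A *prophecy* $(\vec G,\vec R)$ gives, for each $1\le j\le n$, a value $G_j$ and a set $R_j$ of values of the type of $r_j$. It determines a reduction relation on pairs $(M,q)$, which differs from the usual one only for non-ground references $r$. At clock $c$:

- $!r$ yields $G_j$ for the largest $j\le c$ with $r_j=r$, or $S_0(r)$ if there is no such $j$;
- $r:=V$ is allowed only if $c<n$, $r=r_{c+1}$ and $V\in R_{c+1}$, and its effect is to advance the clock by one.

The prophecy is *exact* if $R_j=\{G_j\}$ for all $j$. In that case every read returns the value last assigned. Hence the plays under consideration are precisely the plays under exact prophecies.

*Schedules.* Activations also make sense outside any play. An activation is then a sequence of turns in which the first starts from $M_0$ (an *initial* activation) or from some $F\,u$ (an activation *of $F$*). Each later turn starts from some $E[u]$, in any state, where its predecessor ended in $E[\ast\,V]$.

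We divide an activation into *segments*. These are groups of consecutive turns, within which each turn starts in the state left by the previous one. The *shape* of a divided activation records:

- whether it is initial;
- the start and end states $(q_0,q'_0),\dots,(q_m,q'_m)$ of its segments;
- the kind of its last turn.

Let $\Sigma$ be the finite set of all such records with $m\le w$ and $c(q_i)\le c(q'_i)$ for all $i$.

A *schedule* has a finite nonempty set of *nodes* $v$, each with a shape in $\Sigma$ and one *slot* $v.i$ for each segment of that shape. The slots are linearly ordered, with $v.i<v.(i+1)$, subject to three conditions.

- **(S1)** The first slot starts in the initial state and belongs to the only node of initial shape. Every other slot starts in the state in which its predecessor ends.
- **(S2)** The last slot of a node of kind $\mathsf{fail}$ is the last slot overall.
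- **(S3)** If $v.i<v'.0<v.(i+1)$, then $v'$ has kind $\mathsf{ret}$ and all its slots precede $v.(i+1)$.

A schedule is *failing* if it has a node of kind $\mathsf{fail}$. A node is *first* if no node of the same shape starts before it.

A play has width at most $w$ exactly when each activation can be divided into at most $w+1$ segments, each consisting of consecutive turns of the play. Such a division gives a schedule *of the play*.

Conversely, suppose we give each node of a schedule an activation of its shape, so that every closure called is disclosed in an earlier slot. Listing the segments in order then gives a play, because (S3) is the stack discipline for answers.

*Plans.* A *plan* is a finite rooted tree whose vertices carry shapes in $\Sigma$, with an initial shape at the root only. Each non-root vertex $x$ also carries the index $i(x)$ of a segment of its parent's shape. We relate plans to the program and to schedules separately.

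A *realisation* of a plan gives each vertex $x$ a divided activation $\alpha(x)$ of its shape. If $x$ has parent $y$, then $\alpha(x)$ must be an activation of a closure disclosed in segment $i(x)$ of $\alpha(y)$.

A plan *fits* a schedule if there is an injective, shape-preserving map $e$ from vertices to nodes such that:

- $e(y).i(x)<e(x).0$ whenever $x$ has parent $y$;
- every first node is in the image of $e$.

It fits *tightly* if, in addition, $e$ maps every leaf to a first node.

**Lemma 3 (Replay).** *Fix an exact prophecy.*

1. *If a realisable plan fits a schedule, then that schedule is the schedule of a play.*
2. *Every schedule of a play is fitted tightly by some realisable plan.*

*Proof.* (1) Give $e(x)$ the activation $\alpha(x)$. Give every other node the activation of the first node of its shape. For a non-root $x$, the closure called by $e(x)$ is disclosed in an earlier slot, by the definitions. A node $v$ outside the image is not initial. It calls the same closure as a first node that starts before $v$, so this closure too has already been disclosed. We therefore obtain a play.

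(2) For each non-initial node, choose an earlier slot that discloses its closure, and make the owner of that slot its parent. Parents start before their children, so this is a tree rooted at the initial node. Keep only the first nodes and their ancestors. The play realises the resulting plan, and the inclusion map is a tight fit. ∎

A plan that fits tightly has at most $|\Sigma|$ leaves, but its branches may be arbitrarily long and they compete for nodes. We show that finite information suffices to resolve this competition.

A *plan grammar* has finitely many nonterminals, a start symbol, and finitely many productions

$$z\to s\,\langle(i_1,z_1),\dots,(i_t,z_t)\rangle\qquad(t\ge0).$$

Such a production generates a vertex of shape $s$ whose $j$th child has index $i_j$ and is generated from $z_j$.

For a word language $L$, let $L{\downarrow}$ be its closure under deleting letters. If $L$ is context-free, a finite automaton for $L{\downarrow}$ can be computed in elementary time [7, 4].

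**Lemma 4 (Regularity).** *One can compute, in elementary time, a plan grammar whose language $\mathcal W$ has two properties. Every plan in $\mathcal W$ fits a failing schedule. Every plan that tightly fits a failing schedule is in $\mathcal W$.*

*Proof.* A *skeleton* is a plan $Y$ with at most $2|\Sigma|$ vertices, including one of kind $\mathsf{fail}$. Let $\Lambda$ be the set of pairs $(s,j)$, where $s$ is a non-initial shape and $j$ is a segment index of $s$.

Given a word $\sigma_y\in\Lambda^*$ for each non-root vertex $y$, define a plan $Y[\vec\sigma]$ as follows. If $\sigma_y=(s_1,j_1)\cdots(s_p,j_p)$, subdivide the edge into $y$ by new vertices $x_1,\dots,x_p$ of shapes $s_1,\dots,s_p$. Give $x_1,\dots,x_p,y$ the indices $i(y),j_1,\dots,j_p$ respectively, where $i(y)$ is the index in $Y$.

Let $T_Y$ be the set of tuples $\vec\sigma$ such that $Y[\vec\sigma]$ fits a schedule with every first node the image of a vertex of $Y$. Put

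$$\mathcal W=\{Y[\vec\sigma]\mid Y\text{ a skeleton},\ \vec\sigma\in T_Y\}.$$

The first property is immediate. For the second, take as skeleton the vertices mapped to first nodes, together with the branching vertices. There are at most $|\Sigma|$ of the former. They include all leaves, so there are fewer than $|\Sigma|$ of the latter. It remains to compute $T_Y$, which we do in three steps.

*Step 1: $T_Y$ is closed under deleting letters.* Deleting a letter $(s,j)$ removes a vertex $x$, with parent $x^-$ and child $x^+$, and gives $x^+$ the index $i(x)$. Since

$$e(x^-).i(x)<e(x).0\le e(x).j<e(x^+).0,$$

the smaller plan fits the same schedule, with the same images for the vertices of $Y$.

*Step 2: a context-free description.* A pushdown automaton guesses a schedule slot by slot. Its control holds the current state and checks (S1) and (S2).

The stack checks (S3). After a slot $v.i$ that is not the last of its node, the automaton pushes $i$ and the shape of $v$, and it pops this symbol to produce $v.(i+1)$. After the last slot of a node of kind $\mathsf{cb}$, it pushes a marker that is never popped. At the end, only markers may remain.

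When a node starts, the automaton guesses its *role*, and keeps it in the node's stack symbols. The role is a vertex of $Y$ with the node's shape, or a pair $(y,j)$ with $j$ one of its segment indices, or nothing. The control records the shapes seen so far, and requires first nodes to have roles in $Y$. It also holds a status for each non-root vertex $y$:

- Initially $y$ is *waiting*. It becomes *ready* after slot $i(y)$ of the node whose role is the parent of $y$.
- A node of shape $s$ may start in role $(y,j)$ only if $y$ is ready. This outputs the letter $(y,s,j)$. Then $y$ is *busy* until slot $j$ of that node has passed, when it becomes ready again.
- A node may start in role $y$ only if $y$ is ready. From then on $y$ is *done*.

At the end, every $y$ must be done. These conditions say precisely that the roles describe a fit as in the definition of $T_Y$.

Let $O$ be the context-free language of outputs. For a word $o$, let $o|_y\in\Lambda^*$ be obtained by keeping the letters with first component $y$ and dropping that component. Then

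$$T_Y=\{(o|_y)_y\mid o\in O\}=\{(o|_y)_y\mid o\in O{\downarrow}\},$$

where the second equality follows from Step 1.

*Step 3: separating the edges.* Compute an automaton for $O{\downarrow}$, and list the accepting paths through its graph of strongly connected components. This expresses $O{\downarrow}$ as a finite union of products $I$, whose factors have the form $\Delta^*$ for a set of letters $\Delta$, or $\{a,\varepsilon\}$ for a letter $a$. For each such product,

$$\{(o|_y)_y\mid o\in I\}=\prod\nolimits_y I|_y .$$

Indeed, given words $\sigma_y\in I|_y$, cut each of them along the factors of $I$, and concatenate the pieces factor by factor. A factor $\{a,\varepsilon\}$ receives a letter from at most one $y$, so the result lies in $I$.

Thus $T_Y$ is a computable finite union of Cartesian products of regular languages. The grammar chooses $Y$ and one such product, and generates each edge of $Y$ by simulating an automaton for the corresponding language. All steps take elementary time. ∎

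*Goals.* We now express realisability by a derivation system. Let

$$\pi:\ z\to s\,\langle(i_1,z_1),\dots,(i_t,z_t)\rangle$$

be a production, where $s$ has segments $(q_0,q_0'),\dots,(q_m,q_m')$. A *tag* is a triple $b=(\pi,i,T)$. Here $i\le m$ is the current segment, and $T\subseteq\{1,\dots,t\}$ is the set of children still to be provided. Let $B$ be the finite set of tags, and put

$$\mathrm{start}(\pi)=(q_0,(\pi,0,\{1,\dots,t\}))\in Q\times B.$$

A *goal* is a triple $(M,q,b)$ with $M$ closed. Given a prophecy, a goal with tag $b=(\pi,i,T)$ may be derived by two rules.

**(Step)** If $(M,q)\to(M',q')$, the goal follows from $(M',q',b)$.

**(Move)** If $M$ is terminal, choose $T'\subseteq\{j\in T\mid i_j=i\}$. For each $j\in T'$ there is a *child premise* $(F\,u,\mathrm{start}(\pi'))$, for some closure $F$ disclosed by $M$, some input $u$ and some production $\pi'$ of $z_j$. In addition, choose one of the following.

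- (a) $M=E[\ast\,V]$, and there is a premise $(E[u],q,(\pi,i,T\setminus T'))$ for some input $u$.
- (b) $M=E[\ast\,V]$, $i<m$ and $q=q_i'$, and there is a premise $(E[u],q_{i+1},(\pi,i+1,T\setminus T'))$ for some input $u$.
- (c) $i=m$, $q=q'_m$, $T'=T$, and $M$ has the kind of $s$. There is no further premise.

Derivations are finite. A *root goal* has the form $(M_0,\mathrm{start}(\pi))$, where $\pi$ is a production of the start symbol.

**Lemma 5.** *Under any prophecy, some root goal is derivable if and only if some plan in $\mathcal W$ is realisable. Moreover, in every derivation of a root goal:*

1. *the clock never decreases from a conclusion to a premise;*
2. *for each $j$, at most one instance of (Step) advances the clock to $j$.*

*Proof.* From a goal $(M,\mathrm{start}(\pi))$, follow the premises given by (Step), (a) and (b) until (c) is used. This traces an activation, divided into segments by the uses of (b), whose shape is that of $\pi$. Exactly one child premise is issued for each $j$, during segment $i_j$. Conversely, any activation of that shape can be traced in this way, with child premises for any closures disclosed in the appropriate segments. The equivalence follows by induction, on derivations in one direction and on plans in the other.

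Now fit the plan of a derivation to a schedule, using Lemma 4. By (S1) and the definition of $\Sigma$, the clock never decreases along the schedule, and it never decreases within a segment. Child premises and premises (b) lead to later slots, which gives (1). Distinct segments of the derivation occupy distinct slots, and at most one slot starts below clock $j$ and ends at $j$ or above. This gives (2). ∎

## 4 Soundness and Completeness of the Translation

There are infinitely many exact prophecies, and each requires equality tests on closures. We now replace equality by finite equivalences, using a different one for each assignment.

A *classifier* $h$ gives a finite set $H_\theta$ for each function type $\theta$, with a distinguished element $h(\ast_\theta)$. We let $H_{\mathtt{unit}}$ and $H_{\mathtt{int}}$ be the sets of values of these types, and put $H_{\theta\times\theta'}=H_\theta\times H_{\theta'}$. The classifier also gives, for each label $\ell$, a function $\ell^h$ between the appropriate sets that avoids the distinguished element.

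Every closed value $V$ then has a class $h(V)$, computed bottom-up. We identify a class with the set of values that have it.

Lemma 7 below computes from each classifier $h$ a refinement $h^+$. Let $h_{n+1}$ be the classifier that, at function types, only separates $\ast$ from closures. Put

$$h_j=(h_{j+1})^+\qquad(j=n,\dots,0).$$

Call a prophecy *$m$-exact* if $R_j=\{G_j\}$ for $j\le m$, and $R_j$ is the $h_j$-class of $G_j$ for $j>m$.

**Theorem 6 (Soundness and completeness).** *The following are equivalent.*

1. *$P$ has a failing play of width at most $w$ whose higher-order assignments follow a prefix of $r_1,\dots,r_n$.*
2. *Some root goal is derivable under a $0$-exact prophecy.*

*Proof.* By Lemmas 3, 4 and 5, statement (1) holds exactly when a root goal is derivable under an $n$-exact prophecy. Enlarging the sets $R_j$ preserves derivations, so (1) implies (2).

For the converse, let $1\le m\le n$, and take a derivation of a root goal under an $(m-1)$-exact prophecy $(\vec G,\vec R)$. We construct one under an $m$-exact prophecy.

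If no step advances the clock to $m$, we simply shrink $R_m$ to $\{G_m\}$. Otherwise, by Lemma 5(2), exactly one step does. It assigns a value $V$ with $h_m(V)=h_m(G_m)$. Obtain $(\vec G',\vec R')$ by replacing $G_m$ with $V$ and $R_m$ with $\{V\}$. This prophecy is $m$-exact.

By Lemma 5(1), the inferences whose conclusions have clock below $m$ form an initial part of the derivation tree. None of them reads $G_m$, and the one that uses $R_m$ assigns $V$. They therefore remain valid under $(\vec G',\vec R')$.

Each remaining subderivation has clock at least $m$ throughout, so it does not use $R_1,\dots,R_m$. It is thus valid under $(\vec G,\vec R^\circ)$, where $R^\circ_j=\emptyset$ for $j\le m$ and $R^\circ_j=R_j$ for $j>m$. Each $R_j^\circ$ is a union of $h_{m+1}$-classes, and $\vec G$ and $\vec G'$ agree under $h_m=(h_{m+1})^+$. By Lemma 7(2), the conclusion of the subderivation is derivable under $(\vec G',\vec R^\circ)$, and hence under $(\vec G',\vec R')$. Substituting these new subderivations gives the required derivation. ∎

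The argument rests on the next lemma, whose proof is given in Appendix A.

**Lemma 7 (Finite model).** *From a classifier $h$ one can compute a classifier $h^+$ refining it, such that the following hold whenever each $R_j$ is given as a union of $h$-classes.*

1. *It is decidable whether a given goal is derivable under a given prophecy $(\vec G,\vec R)$.*
2. *If $h^+(G_j)=h^+(G_j')$ for all $j$, then the same goals are derivable under $(\vec G,\vec R)$ and $(\vec G',\vec R)$.*

*The computations take time bounded by a tower of exponentials in their input, of height linear in the size of the largest type of $P$.*

*Proof of Theorem 1, upper bounds.* In a $0$-exact prophecy, each $R_j$ is a union of $h_1$-classes and is determined by $h_0(G_j)$. By Lemma 7(2), derivability therefore depends only on the $h_0$-classes of $\vec G$. We compute a representative of every inhabited class by closing under the value constructors until no new class appears. We then test all tuples of representatives using Lemma 7(1). Repeating this for every sequence $r_1,\dots,r_n$ decides $\mathrm{Reach}(\{w,n\})$, by Theorem 6.

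The grammar has elementary size, and we iterate $h\mapsto h^+$ only $n+1$ times. The running time is thus a tower of elementary height.

For a depth bound $k$, add a ground reference $d$, initially 0, that can count to $k$. Replace each function body $M$ by

$$\mathtt{if}\ {!d}=k\ \mathtt{then}\ \Omega\ \mathtt{else}\ (d:={!d}+1;\ \mathtt{let}\ y=M\ \mathtt{in}\ (d:={!d}-1;\ y)),$$

where $\Omega$ diverges. The plays of the new program $P_k$ correspond to the plays of $P$ of depth at most $k$.

Let $a\ge1$ bound the number of applications in the text of $P$. One execution of a body evaluates each of its own applications at most once. By induction on $j$, an application with $j$ levels of depth available makes at most $a^j$ callbacks. Hence every activation makes at most $a^{k+1}$ callbacks, and it suffices to check $P_k$ with $w=a^{k+1}$. ∎

## 5 Other Clients and Full Verification

The stack discipline enters the proof only through (S3), so we can vary it.

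In a *concurrent play*, an answer may address any unanswered callback. This models a client with unboundedly many threads, which share closures and switch at callbacks. The width then bounds the number of times any one activation is resumed after a switch. Pre-emption can be modelled by inserting calls to $\ast$.

In a *multi-shot play*, an answer may address any earlier callback, even one that has already been answered. This models a client that stores and reuses continuations.

**Theorem 8.** *For finitary HORef, it is decidable whether a given program has:*

1. *a failing concurrent play, within given bounds $w$ and $n$;*
2. *a failing multi-shot play, within a given bound $n$.*

*Proof.* (1) Drop (S3). The proofs of Lemmas 3 and 5 are unchanged. In Step 2 of Lemma 4, omit the markers and replace the stack by a multiset, which must be empty at the end. Then $O$ is the language of a labelled Petri net with silent transitions and a final marking. An automaton for the downward closure of such a language is computable [9]. The rest of the argument applies, without the time bound.

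(2) Treat every turn as an activation with one segment, and drop (S3). Let a callback $E[\ast\,V]$ disclose the context $E$ as well as the closures in $V$, and regard a turn starting from $E[u]$ as an activation of $E$. Disclosed contexts, like closures, remain available forever, so Lemma 3 holds as before. Lemma 4 now needs no stack.

In (Move), keep only option (c), and allow child premises $(E[u],\mathrm{start}(\pi'))$ when $M=E[\ast\,V]$. Lemma 5 holds as before, and Appendix A allows any number of premises of this form. Theorem 6 and the decision procedure follow. ∎

For programs with ground references, part (2) involves no bound at all. Since every play is a multi-shot play, a negative answer proves the program safe. A second route to full verification plays the part of the test for `nil` in [16].

**Corollary 9.** *Given a finitary program with ground references and a number $w$, it is decidable whether every activation in every play makes at most $w$ callbacks. If so, it is decidable whether the program has any failing play.*

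*Proof.* In the definitions of failing schedule and skeleton, replace "of kind $\mathsf{fail}$" by "of kind $\mathsf{cb}$ with $w+1$ segments". The procedure then decides whether some play has a schedule with such a node.

If one does, that activation makes at least $w+1$ callbacks. Conversely, take a shortest play in which an activation makes $w+1$ callbacks, and make every turn a segment. This gives such a schedule. Finally, if there is no such play, all plays have width at most $w$ and Theorem 1 applies. ∎

For example, a program whose applications are all tail calls satisfies the condition with $w=1$.

## 6 Lower Bounds and Undecidability

*Proof of Theorem 1, lower bounds.* It is Tower-hard to decide whether a closed simply typed λ-term $t:o\to o\to o$ is β-equal to $\lambda x.\lambda y.x$ ([24]; see [21, Theorem 3.1]).

Read $o$ as `int`. Put $t\,1\,0$ into call-by-value continuation-passing style, passing each argument and its continuation as a pair. Use $\lambda y.\,\mathtt{if}\ y\ \mathtt{then}\ \mathtt{fail}\ \mathtt{else}\ ()$ as the final continuation. Every application is now a tail call $V\,V'$ between values. Replace each by $\ast\,(\lambda\_.\,V\,V')$.

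The closures disclosed by this program are the successive stages of the original evaluation, and calling one discloses the next. So there is a failing play exactly when $t$ equals $\lambda x.\lambda y.x$. The client can answer every callback at once and make all its calls at top level, which gives depth 2 and width 0. No references are used. ∎

*Proof of Theorem 2.* Suppose first that $X$ contains $\{k,l\}$. Plays within these bounds have bounded length (compare [17, Theorem 8]), and the client has finitely many choices at each point. We can therefore enumerate them.

Suppose next that $X$ contains $\{k,n\}$ or $\{w,n\}$. A depth bound is removed by passing to $P_k$, as in Section 4. Insistence depends only on the schedule, so we can add its bound to (S1)–(S3). The automaton of Lemma 4 checks it by keeping a count with each stack symbol, including the bottom one. The proof of Theorem 1 then applies.

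Every other $X$ is contained in $\{k,w\}$, $\{l,w\}$ or $\{l,n\}$. For each of these pairs we give a reduction in which a failing play, if there is one, can be found within constant bounds. The reduction then also covers all subsets of the pair.

*The pairs $\{k,w\}$ and $\{l,w\}$.* Higher-order store is known to cause undecidability (see [11]), and we only need to check the bounds. We simulate a two-counter machine, using a reference $c:\mathtt{unit}\to\mathtt{unit}$ for each counter, initially $\lambda\_.()$. Increment is

$$\mathtt{let}\ f={!c}\ \mathtt{in}\ c:=(\lambda\_.\ c:=f;\ z:=0).$$

The code $z:=1;\ (!c)()$ leaves $z=1$ if the counter is zero. Otherwise it decrements the counter and leaves $z=0$.

Let `step` be a function that executes one instruction, keeping the program counter in a ground reference, and fails at the halting instruction. The program that returns `step` has only plays of depth at most 2 and width 0. The program that calls `step` in an endless loop has only plays of insistence and width 0. Each has a failing play exactly when the machine halts.

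*The pair $\{l,n\}$.* Given polynomials $p_1,p_2$ with coefficients in $\mathbb N$, it is undecidable whether $p_1(\vec x)=p_2(\vec x)$ has a solution in $\mathbb N$ [19]. Put $\alpha=p_1^2+p_2^2$ and $\beta=2p_1p_2$. Then $\alpha\le\beta$ exactly when $p_1=p_2$.

Let $\tau=\mathtt{unit}\to\mathtt{unit}$, let `out` be $\ast_{\tau\to\mathtt{int}}$, and let `r` be initially 0. Use Church numerals of type $(\tau\to\tau)\to\tau\to\tau$, on which $\alpha$ and $\beta$ are definable by the usual terms for addition and multiplication.

```
let skip   = λ_. () in
let guard  = λg. λ_. if !r then (r := 0; out g; ()) else () in
let refill = λg. λ_. (r := 1; out skip; g ()) in
let num    = rec f(_). if out skip then succ (f ()) else zero in
let x1 = num () in ... let xm = num () in
out (α(x1,...,xm) guard (λ_. fail));
β(x1,...,xm) refill skip ()
```

The client's answers choose $\vec x$. Let $g_i$ be $\lambda\_.\mathtt{fail}$ wrapped in $i$ guards. The initial activation discloses only `skip` and $g_{\alpha(\vec x)}$. Any further closure $g_{i-1}$ is disclosed only by a call of $g_i$ that changes `r` from 1 to 0. The assignment `r := 1` occurs only in the initial activation, and at most $\beta(\vec x)$ times. Failure requires $g_0$, and hence $\alpha(\vec x)\le\beta(\vec x)$.

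Conversely, suppose this inequality holds. The client calls its newest guard once in each of the first $\alpha(\vec x)$ callbacks made by `refill`, and finally calls $g_0$ at top level. This play fails, with $l=1$ and $n=0$. ∎

*Comparison with earlier decidability results.* Higher-order model checking [22, 10] decides reachability for closed finitary programs without higher-order store. Kobayashi [11] obtains a decidable fragment with references by restricting programs through a type system. Theorem 1 instead restricts executions, and admits every finitary HORef program. Among the decidable cases of Theorem 2, $\{k,l\}$ is the setting of [17]. We know of no earlier treatment of the other two.

Lemma 3 is related to the copycat and first-occurrence arguments for parameterised systems [8, 13, 20]. Downward closures are used for such systems in [13], and for dynamic threads and asynchronous programs in [3, 18]. Several of these works allow higher-order processes, but a new process always starts from one of finitely many names or states. Our client starts closures, which can carry unboundedly many other closures with them. Accordingly, we take the downward closure of the schedules, and keep the program exact.

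The finite model follows [2, 23], and its pairing of a function with a class resembles logical reflection [6]. Guessing future shared values and checking them later goes back to [1, 15]. Here the guessed values are closures, which is why Theorem 6 uses a sequence of classifiers. Hilbert's tenth problem has been combined with higher-order recursion before, for instance in [12].

## A Proof of Lemma 7

We interpret terms in a finite continuation model, and show that the model captures derivability.

*Domains.* Let $A$ be the powerset of $Q\times B$, ordered by inclusion. Write $[X\to Y]$ for the monotone maps, ordered pointwise. Let $D_{\mathtt{unit}}$ and $D_{\mathtt{int}}$ be the sets of values of these types. Order these two sets, and every $H_\theta$, discretely. Put

$$D_{\theta\times\theta'}=D_\theta\times D_{\theta'},\qquad D_{\theta\to\theta'}=H_{\theta\to\theta'}\times[D_\theta\to C_{\theta'}],\qquad C_\theta=[[D_\theta\to A]\to A].$$

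Each $C_\theta$ is a finite lattice. Each $d\in D_\theta$ has a class $|d|\in H_\theta$, obtained by discarding the maps, and comparable elements have the same class. Write $\eta\,d=\lambda K.\,K\,d$.

*Interpretation.* Let $X_1,\dots,X_p$ list the values $G_j$ and the initial contents of the non-ground references. The interpretation has two parameters: the sets $\vec R$, and a tuple $\gamma$ with $\gamma_j\in C_\theta$ for $X_j:\theta$. It does not otherwise depend on $\vec G$.

Relative to an environment, a value denotes an element $\langle\!\langle V\rangle\!\rangle\in D_\theta$. A term denotes an element $[\![M]\!]\in C_\theta$, with $[\![V]\!]=\eta\langle\!\langle V\rangle\!\rangle$. Operands are evaluated from left to right in the continuation monad. Pairs, projections, arithmetic, conditionals and `let` have their standard meanings, and ground references act on the component $Q$. The other clauses are as follows.

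- Applying $(a,\varphi)$ to $d$ gives $\varphi\,d$.
- If $\vec V$ denotes $\vec d$, then $\ell(\vec V)$ denotes $(a,\varphi)$. Here $a=\ell^h(|\vec d|)$, and $\varphi$ is the least solution of $\varphi\,d=[\![M_\ell]\!][\vec d/\vec y,\,d/x,\,(a,\varphi)/f]$.
- For non-ground $r$, we have $(q,b)\in[\![!r]\!]K$ iff $(q,b)\in\gamma_jK$, where $j$ is the position of the value read from $r$ at clock $c(q)$.
- Assigning $d$ to a non-ground $r$ sends $K$ to the set of $(q,b)$ such that values of class $|d|$ may be assigned to $r$ in $q$, and $(q^+,b)\in K\,()$. Here $q^+$ is $q$ with its clock advanced. This is well defined because each $R_j$ is a union of classes.
- $[\![\mathtt{fail}]\!]K=\mathrm{Move}(\mathsf{fail})$.
- $\langle\!\langle\ast\rangle\!\rangle=(h(\ast),\ \lambda d.\lambda K.\,\mathrm{Move}(\mathsf{cb},d,K))$.

We also define the top-level continuation $\mathrm{top}_\theta\,d=\mathrm{Move}(\mathsf{ret},d)$.

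In these clauses, $\mathrm{Move}(\cdots)$ is the set of $(q,b)$ for which some instance of rule (Move), for the given kind, has all its premises satisfied. The disclosed closures are taken to be the function components $(a,\varphi)$ of $d$ with $a\ne h(\ast)$. A premise $(F\,u,q',b')$ for such a component is satisfied if $(q',b')\in\varphi\,\langle\!\langle u\rangle\!\rangle\,\mathrm{top}$. A premise $(E[u],q',b')$ is satisfied if $(q',b')\in K\langle\!\langle u\rangle\!\rangle$.

The definitions of $\langle\!\langle\ast_\theta\rangle\!\rangle$ and $\mathrm{top}_\theta$ use $\ast$ and $\mathrm{top}$ only at types smaller than $\theta$, so they are well founded. All clauses are monotone, including in $\gamma$.

*Adequacy.* Given a prophecy $(\vec G,\vec R)$, let $\gamma^*$ be the least fixed point of

$$\Phi(\gamma)=\big(\eta\langle\!\langle X_j\rangle\!\rangle_\gamma\big)_{j\le p}.$$

Write $\mathrm{Der}(M)$ for the set of $(q,b)$ such that $(M,q,b)$ is derivable. We claim that, for closed $M$,

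$$\mathrm{Der}(M)=[\![M]\!]_{\gamma^*}\,\mathrm{top}.\tag{$\dagger$}$$

For the inclusion $\subseteq$, we use three facts that follow by structural induction:

- substituting a value agrees with updating the environment;
- $|\langle\!\langle V\rangle\!\rangle|=h(V)$;
- $[\![E[M]]\!]K=[\![M]\!]\,(\lambda d.\,[\![E[x]]\!][d/x]\,K)$.

Suppose $(M,q)\to(M',q')$. Inspecting the redex shows that $(q,b)\in[\![M]\!]K$ iff $(q',b)\in[\![M']\!]K$. The cases of application and higher-order reading use the fixed-point equations for $\varphi$ and $\gamma^*$. The inclusion now follows by induction on derivations, since rule (Move) is matched by the definition of $\mathrm{Move}$.

For the inclusion $\supseteq$, define a relation $\lhd$ between semantic elements and closed values, contexts and terms, by induction on types.

- At `unit` and `int` it is equality, and at products it is componentwise.
- $(a,\varphi)\lhd F$ iff $a=h(F)$ and $\varphi\,d\lhd F\,V$ whenever $d\lhd V$.
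- For a continuation, $K\lhd E$ iff $K\,d\subseteq\mathrm{Der}(E[V])$ whenever $d\lhd V$.
- For $\chi\in C_\theta$, $\chi\lhd M$ iff $\chi K\subseteq\mathrm{Der}(E[M])$ whenever $K\lhd E$.

The least element of $C_\theta$ is related to every term of type $\theta$.

We first show that $\langle\!\langle\ast_\theta\rangle\!\rangle\lhd\ast_\theta$ and $\mathrm{top}_\theta\lhd[\cdot]$, by induction on $\theta$. Let $d\lhd V$ and $K\lhd E$. A function component $(a,\varphi)$ of $d$ with $a\neq h(\ast)$ is related to a closure $F$ at the same position of $V$. By the induction hypothesis,

$$\varphi\,\langle\!\langle u\rangle\!\rangle\,\mathrm{top}\subseteq\mathrm{Der}(F\,u)\qquad\text{and}\qquad K\langle\!\langle u\rangle\!\rangle\subseteq\mathrm{Der}(E[u]).$$

So every satisfied premise is derivable, and rule (Move) gives both claims.

Next, suppose $\gamma_j\lhd X_j$ for all $j$. We show that, in related environments, every term is related to its denotation under $\gamma$, and likewise every value. The proof is by induction on terms, counting $M_\ell$ as a subterm of $\ell(\vec V)$.

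- Evaluating an operand extends $K$ and $E$ by corresponding frames. The definition of $\lhd$ thus reduces each construct to the case of evaluated operands.
- Projections, arithmetic, conditionals, `let` and ground references follow by rule (Step). Pairing and application follow from the definition of $\lhd$.
- For an abstraction, the classes agree because related values have equal classes. Each Kleene iterate of $\varphi$, paired with this class, is related to the closure, by the hypothesis for $M_\ell$ and rule (Step). The lattice is finite, so $\varphi$ is one of these iterates.
- Higher-order reading follows from $\gamma_j\lhd X_j$ and rule (Step).
- Higher-order assignment follows by rule (Step), since $d\lhd V$ implies $|d|=h(V)$.
- The case of `fail` follows by rule (Move), and that of $\ast$ was proved above.

Applying this to the values $X_j$ shows that $\Phi$ preserves the hypothesis on $\gamma$. The hypothesis holds for the least tuple, and hence for $\gamma^*$. Therefore $[\![M]\!]_{\gamma^*}\lhd M$, and $\mathrm{top}\lhd[\cdot]$ completes the proof of $(\dagger)$.

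*Conclusion.* All domains are finite and all clauses are effective, so $(\dagger)$ proves part (1).

For part (2), note that there are only finitely many parameters $(\gamma,\vec R)$. For a function type $\theta$, let $H^+_\theta$ be the set of maps from parameters to $D_\theta$. Interpret $\ast$ and each label $\ell$ by the clauses above, separately for each parameter. This defines a classifier $h^+$ such that

$$h^+(V)=h^+(V')\quad\text{iff}\quad\langle\!\langle V\rangle\!\rangle=\langle\!\langle V'\rangle\!\rangle\text{ for all parameters}.$$

It refines $h$, because $|\langle\!\langle V\rangle\!\rangle|=h(V)$. If $\vec G$ and $\vec G'$ agree under $h^+$, they define the same operator $\Phi$, and so the same $\gamma^*$. Part (2) now follows from $(\dagger)$.

Finally, each type constructor adds a constant number of exponentials to the size of the domains, and all operations are computed by tabulation. This gives the stated time bound. ∎
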